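# POLE EXCLUSION AND THE EFFECTIVE SAMPLE SIZE OF MEAN TESTS FOR HIGH-DIMENSIONAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Band-excluded U-statistics test the mean of a $p$-dimensional time series of length $n$ after discarding products of nearby observations. We ask how much of the sample must be given up. The innovation series are Gaussian, and their autocovariances are mixtures of geometric sequences whose ratios, or poles, lie in a known set $K$ of maximal modulus $\rho$. This set is either a fixed regular subset of the unit disc or an interval $[0,\rho]$, where $\rho$ may approach one. Suppose $n(1-\rho)\to\infty$, $p\ge n^2(1-\rho)^2$ and $\log\log n=o(\log p)$. In the minimax sense, every one-sample test then loses asymptotically at least $\min[n,\kappa\log\{n(1-\rho)\sqrt p\}]$ observations, where $\kappa$ is the normal derivative at $1$ of the harmonic measure of $K$. A pole-excluded statistic shows that this bound is sharp when it is $o(n)$, and also whenever $K$ is $[0,\rho]$ or a centered disc. For AR(1) innovations with coefficients in $[0,1-c\log p/n]$ and $\log p=o(n)$, the best test retains a fraction $\{1-1/(\pi c)\}_+$ of the sample, whereas the best nonrandom band retains $\{1-1/(2c)\}_+$. A studentized version is valid for non-Gaussian linear processes under moment and trace conditions.

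*Key words and phrases:* Blaschke product, deficiency, harmonic measure, high dimensionality, minimax testing, near unit root.

## 1. Introduction

Tests for dense signals in a high-dimensional mean $\mu$ are usually built on an estimator of $\|\mu\|^2$. A small bias in each coordinate accumulates over the $p$ coordinates and can overwhelm the standard deviation. For independent data, Bai and Saranadasa (1996) and Chen and Qin (2010) removed this bias exactly. For time series, every lag contributes to it.

Ayyala et al. (2017) and Hu et al. (2025) subtract an estimate of the bias when $p=O(n)$. Wang et al. (2026) project out dynamic factors and allow $p=o(n^2)$ when the remainder is white noise. Wang and Shao (2020) and Zhang et al. (2025) reach much larger dimensions by deleting all products of observations less than $b$ apart. The band-excluded U-statistic (BEU-statistic) of Zhang et al. (2025) uses $c_1(\log n+\log p)\le b=o(n)$, and its variance estimator requires $\log p=o(n^{1/5})$. Its leading variance is that of a sample of about $n-b$ observations. These works give sufficient conditions for particular tests. They do not determine whether the $b$ observations must be lost.

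In this study, we find the exact asymptotic loss under geometrically decaying dependence. A loss of order $\log n+\log p$ is unavoidable, but band exclusion generally has the wrong constant. Excluding a band multiplies the generating polynomial of the lag weights by $z^b$, whose zeros all lie at the origin. We spread the zeros over the possible poles instead. For Gaussian AR(1) innovations with coefficients in $[0,\rho]$, this multiplies the loss by a factor tending to $2/\pi$ as $\rho\to1$, as long as neither test loses the whole sample. For fixed $\rho$ and $p\ge n^2$ with $\log p=o(n)$, the result is a deficiency in the spirit of Hodges and Lehmann (1970). Near a unit root it is a first-order effect, and there is a range in which the new test has positive efficiency while every nonrandom band has efficiency zero.

Several of our tools are borrowed. Finding least favorable pairs by convex duality follows Donoho and Liu (1991) and Goldenshluger et al. (2015). Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020); see also Demanet and Townsend (2019). The placement of the zeros comes from potential theory and Zolotarev's problem (Saff and Totik, 1997; Beckermann and Townsend, 2017). Berg and Song (2023) use mixtures of geometric sequences to estimate autocovariances, and Müller (2014) studies fixed-dimensional mean tests that remain valid for strongly autocorrelated series. To our knowledge, the formula for the loss and the statistic attaining it are new.

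Section 2 sets out the model. Sections 3–5 construct the statistic, estimate its variance and describe its computation. Section 6 contains the optimality results, and Section 7 evaluates the constants. The proofs follow in the Supplementary Material.

## 2. Preliminaries

We observe $X_1,\dots,X_n\in\mathbb R^p$ with common mean $\mu$, and test
$$H_0:\mu=0\quad\text{vs.}\quad H_1:\mu\ne0.$$
Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. For a compact set $K\subset\mathbb D$, put
$$\rho=\max_K|z|,\qquad h=(1-\rho)^{-1},\qquad \ell=\log(n\sqrt p/h).$$
For a complex measure $\nu$ on $K$ with total variation $\|\nu\|$, define
$$\gamma_\nu(k)=\operatorname{Re}\int_K(1-|z|)z^{|k|}\,d\nu(z),\qquad k\in\mathbb Z,$$
where $0^0=1$. Fix a constant $L>1$. All limits are taken as $n\to\infty$.

**Assumption 1.** $X_t=\mu+\Gamma Z_t$, where $\Gamma$ is $p\times r$ and $r$ is any finite integer. The $r$ coordinate series of $Z_t$ are independent, centered and second-order stationary. Their autocovariances satisfy $\sum_k\gamma_j(k)=1$ and $\gamma_j=\gamma_{\nu_j}$, with $\|\nu_j\|\le L$.

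**Assumption 2.** One of the following holds.

(a) $K$ is fixed, contains $0$, is symmetric about the real axis, and is a finite union of compact connected sets, none of which is a single point.

(b) $K=[0,\rho]$, where $\rho=\rho_n<1$ and $\liminf\rho_n>0$.

**Assumption 3.** $n/h\to\infty$ and $\log\log n=o(\log p)$.

Assumption 1 follows the linear innovation model and the normalization of Zhang et al. (2025). The long-run covariance is $\Sigma=\Gamma\Gamma^{\rm T}$. An AR(1) series with coefficient $\phi\in[0,\rho]$ corresponds to a point mass $1/(1+\phi)$ at $\phi$, and complex poles describe cycles. We restrict each innovation series separately, whereas Zhang et al. (2025) impose $\beta$-mixing on the whole vector. The two models are not nested, and our lower bounds refer to the model above.

Let $\omega$ be the harmonic measure of $K$. It is the continuous function on $\overline{\mathbb D}$ that equals $1$ on $K$, vanishes on $\mathbb T$, and is harmonic elsewhere. Define
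$$\kappa(\zeta)=\lim_{t\downarrow0}\frac{\omega\{(1-t)\zeta\}}{t}\quad(\zeta\in\mathbb T),\qquad\kappa=\kappa(1),\qquad\kappa^*=\max_{\mathbb T}\kappa(\zeta),\qquad D=\min(n,\kappa\ell).$$
Write $\mathsf K(a)=\int_0^1\{(1-u^2)(1-a^2u^2)\}^{-1/2}du$ and $s(z)=(1-z)/(1+z)$.

**Proposition 1.** *Under Assumption 2, the following hold.*

*(i) $0<\kappa\le1/\log(1/\rho)$, with equality if and only if $K$ contains the circle $|z|=\rho$.*

*(ii) $\kappa^*=\kappa$ if $K\subset[0,1)$ or if $K$ is a centered disc.*

*(iii) If $K=[x,y]$, then $1/\kappa=2s(y)\,\mathsf K\{s(y)/s(x)\}$. In particular, $\kappa\sim2h/\pi$ for $K=[0,\rho]$ as $\rho\to1$.*

Thus Assumptions 2 and 3 imply $\kappa\asymp h$ and $h=o(D)$.

## 3. Pole-Excluded Statistic

For a real polynomial $W(z)=\sum_{k<n}w_kz^k$ with $W(1)=1$, let
$$T(W)=\sum_{k=0}^{n-1}\frac{w_k}{n-k}\sum_{t=1}^{n-k}X_t^{\rm T}X_{t+k}.$$
Its variance and bias are governed by the norms
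$$\|W\|_n^2=\frac{w_0^2}{n}+\sum_{k=1}^{n-1}\frac{w_k^2}{2(n-k)},\qquad\|W\|_K=\max_K(1-|z|)|W(z)|.$$
In particular, Assumption 1 gives
$$\big|{\rm E}T(W)-\|\mu\|^2\big|\le L\operatorname{tr}(\Sigma)\|W\|_K.\tag{3.1}$$
For $1\le b<n$, the BEU-statistic is $T(W_b)$, where
$$W_b=\frac{2z^bQ_b}{n(b)},\qquad Q_b(z)=\sum_{j=0}^{n-b-1}(n-b-j)z^j,\qquad n(b)=(n-b)(n-b+1).$$
Note that $\|W_b\|_n^2=1/n(b)$.

We replace the delay $z^b$ by an approximation to the all-pass filter, or Blaschke product,
$$B(z)=\prod_{i=1}^m\frac{z-\phi_i}{1-\bar\phi_iz}.$$
Its group delay at the frequency $\zeta\in\mathbb T$ is $|B'(\zeta)|$.

**Lemma 1.** *Under Assumptions 2 and 3, there is a conjugation-invariant list $\phi_1,\dots,\phi_m\in K$ such that $\max_K|B|\le e^{-\ell}$, $B'(1)\sim\kappa\ell$ and $M:=\max_{\mathbb T}|B'|\sim\kappa^*\ell$.*

Put $\epsilon_n=(\log\log n/\ell)^{1/3}$, $d=\lceil(1+4\epsilon_n)M\rceil$ and $\Pi(z)=\prod_i(z-\phi_i)$. Among polynomials of degree at most $d-m$ with constant term one, let $P$ minimize the sum of squared coefficients of $\Pi P$. The pole-excluded statistic (PE-statistic) is $T(W_*)$, where
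$$W_*=\frac{2UQ_d}{n(d)},\qquad U=\frac{\Pi P}{\Pi(1)P(1)}.\tag{3.2}$$
It is exactly unbiased when all poles are among the $\phi_i$. Taking $\Pi=z^b$ and $d=b$ in (3.2) recovers the BEU-statistic.

**Assumption 4.** $\limsup\kappa\ell/n<1$, and either $\kappa^*=\kappa$ or $\kappa\ell=o(n)$.

**Proposition 2.** *Under Assumptions 2–4, with $b=\lceil B'(1)\rceil\sim D$,*
$$\|W_*\|_K=O(e^{-\ell}/n),\qquad\|W_*-W_b\|_n^2=o(D/n^3),\qquad\|W_*\|_n^{-1}=n-D+o(D).$$

The PE-statistic therefore has the variance of a band of width $\kappa\ell$, together with the bias bound of a band of width $\ell/\log(1/\rho)$. Its limiting distribution does not require Gaussian data.

**Assumption 5.** $Z_{t,j}=\sum_u\psi_{j,u}\varepsilon_{t-u,j}$, where the $\varepsilon_{t,j}$ are independent with mean zero and variance one. Both ${\rm E}\varepsilon_{t,j}^4$ and $\sum_u|\psi_{j,u}|$ are uniformly bounded. Moreover, $\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\}$.

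For an AR(1) series with $\phi\ge0$ and unit long-run variance, $\sum_u|\psi_{j,u}|=1$ however close $\phi$ is to one.

**Theorem 1.** *Under Assumptions 1–5, if $\mu^{\rm T}\Sigma\mu=o\{\operatorname{tr}(\Sigma^2)/n\}$, then*
$$\frac{T(W_*)-\|\mu\|^2}{\|W_*\|_n\sqrt{2\operatorname{tr}(\Sigma^2)}}\xrightarrow{d}N(0,1).$$

## 4. Variance Estimation

We use the subseries idea of Carlstein (1986), which here avoids a second exclusion band. For a block length $g$, let $q=\lfloor n/(2g)\rfloor$ and
$$Y_i=\frac1{\sqrt{2g}}\sum_{t=(2i-2)g+1}^{(2i-1)g}(X_{t+g}-X_t),\qquad i=1,\dots,q.$$
Let $\hat\sigma^2$ be the sample variance of $\|Y_1\|^2,\dots,\|Y_q\|^2$. These variables do not involve $\mu$. By stationarity they have exactly the same expectation, so no bias accumulates with $p$.

**Theorem 2.** *Under Assumptions 1 and 5, if $h=o(g)$ and $g=o(n)$, then $\hat\sigma^2/\{2\operatorname{tr}(\Sigma^2)\}\to1$ in probability, for any $\mu$.*

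The PE test rejects $H_0$ when
$$T(W_*)>z_\alpha\|W_*\|_n\hat\sigma,\tag{4.1}$$
where $\Phi(z_\alpha)=1-\alpha$ and $\Phi$ is the standard normal distribution function. Two independent samples of equal length can be compared by applying (4.1) to their difference. We make no optimality claim for that problem.

## 5. Computation and Tuning Parameter Selection

For $K=[0,\rho]$, the zeros are explicit. Put $a=s(\rho)$ and $a'=(1-a^2)^{1/2}$, and take
$$m=\left\lceil\frac{(\ell+\log2)\mathsf K(a')}{\pi\mathsf K(a)}\right\rceil,\qquad s_i=\operatorname{dn}\left(\frac{2i-1}{2m}\mathsf K(a'),a'\right),\qquad\phi_i=s(s_i),\tag{5.1}$$
where $\operatorname{dn}(\cdot,a')$ is the Jacobi elliptic function of modulus $a'$. The coefficients of $P$ solve the Yule–Walker equations of the moving average with transfer function $\Pi$. One may take $g=\lceil\sqrt{nh}\rceil$. The test requires $K$, but not $L$, $\Gamma$ or the $\gamma_j$. Given the weights, it takes $O(n^2p)$ operations.

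## 6. Power Analysis

Under the conditions of Theorems 1 and 2, the test (4.1) has asymptotic level $\alpha$ and power
$$\Phi\left\{-z_\alpha+\frac{(n-D)\|\mu\|^2}{\sqrt{2\operatorname{tr}(\Sigma^2)}}\right\}+o(1).$$
We now show that $n-D$ cannot be improved, even at the order of $D$.

Fix $\alpha,\beta\in(0,1/2)$. Let $\mathcal P$ consist of the Gaussian laws satisfying Assumption 1 with $\Sigma\preceq I_p$. A test *attains* $\theta$ if, throughout $\mathcal P$, it has level at most $\alpha$ and has power at least $1-\beta$ whenever $\|\mu\|^2\ge\theta$. Let $\theta_{\rm opt}$ be the infimum of the attainable values. The effective sample size is
$$N_{\rm opt}=(z_\alpha+z_\beta)\sqrt{2p}\,/\,\theta_{\rm opt}.$$
For independent $N(\mu,I_p)$ observations, the corresponding quantity is $n\{1+O(p^{-1/2})\}$. Define $N_{\rm band}$ in the same way, allowing only tests $\mathbf 1\{T(W_b)>t\}$ with nonrandom $b$ and $t$.

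**Theorem 3.** *Under Assumptions 2 and 3, if $p\ge(n/h)^2$, then $n-N_{\rm opt}\ge\{1+o(1)\}D$. If, in addition, $\kappa^*=\kappa$ or $\kappa\ell=o(n)$, then*
$$n-N_{\rm opt}\sim\min(n,\kappa\ell).$$
*Under Assumption 4, this loss is achieved by $T(W_*)$ with a nonrandom critical value.*

**Theorem 4.** *Under Assumptions 2 and 3, if $p\ge(n/h)^2$, then*
$$n-N_{\rm band}\sim\min\{n,\ \ell/\log(1/\rho)\}.$$
*For $K=[0,\rho]$, both this theorem and Theorem 3 remain true when $\mathcal P$ is restricted to AR(1) innovation series with coefficients in $K$.*

For fixed $K$, $p\ge n^2$ and $\log p=o(n)$, the unavoidable loss is thus asymptotic to $\kappa(\log n+\frac12\log p)$. By Proposition 1, band exclusion has the optimal constant exactly when $K$ contains the whole circle $|z|=\rho$. The least favorable alternative in $\mathcal P$ is temporally independent. A test that is valid over $\mathcal P$ therefore pays this price even when the data happen to be independent.

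The next result follows by substitution.

**Corollary 1.** *Consider Gaussian AR(1) innovation series with coefficients in $[0,\rho]$.*

*(i) If $\rho=1-c\log p/n$ for a fixed $c>0$, $\log\log n=o(\log p)$ and $\log p=o(n)$, then*
$$\frac{N_{\rm opt}}n\to\Big(1-\frac1{\pi c}\Big)_+,\qquad\frac{N_{\rm band}}n\to\Big(1-\frac1{2c}\Big)_+.$$

*(ii) If $\rho\in(0,1)$ is fixed and $\log p/n\to\lambda\in(0,\infty)$, then $N_{\rm opt}/n\to(1-\kappa\lambda/2)_+$.*

Part (i) includes $p=n$. For $1/\pi<c\le1/2$, the PE-statistic detects signals with $\|\mu\|^2$ of order $\sqrt p/n$, and no BEU test with nonrandom band and critical value does. For $c\le1/\pi$, no test does.

When $\kappa^*>\kappa$ and $\kappa\ell/n$ tends to a limit in $(0,1)$, Theorem 3 gives only a lower bound on the loss. We do not determine the loss in that case. The AR(1) lower bound also uses the freedom to take $r>p$.

## 7. Numerical Illustration

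Table 1 evaluates the constants using Proposition 1. These are asymptotic constants, not simulation results. Band exclusion reacts only to the modulus of the poles. The optimal loss also depends on their position, and its constant stays below $1/\pi$ for $K=[-\rho,0]$.

Table 1: Observations lost per unit of $\ell$.

| $\rho$ | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|
| Best band | 1.44 | 2.80 | 9.49 | 99.50 |
| Best test, $K=[0,\rho]$ | 0.93 | 1.79 | 6.04 | 63.34 |
| Best test, $K=[-\rho,0]$ | 0.31 | 0.32 | 0.32 | 0.32 |

## Supplementary Material

Positive constants $c$ and $C$ may change from line to line. Write $T(W)=\sum_{s,t}A_{st}X_s^{\rm T}X_t$, with $A$ symmetric Toeplitz, so that $\|A\|_F=\|W\|_n$. Let $J=\mathbf 1\mathbf 1^{\rm T}$, and let $W_0$ correspond to $A_0=J/n^2$. For every polynomial $W$ of degree less than $n$, $\langle W,W_0\rangle_n=W(1)/n^2$. Hence
$$\|W\|_n^2=n^{-2}+\|W-W_0\|_n^2\quad\text{if }W(1)=1.\tag{S1}$$
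We also use the identity
$$(1-z)Q_b(z)=n-b-\sum_{j=1}^{n-b}z^j\tag{S2}$$
and the geometric-series bounds
$$\sum_k|\gamma_\nu(k)|\le2\|\nu\|,\qquad\sum_k|k\gamma_\nu(k)|\le2h\|\nu\|,\qquad\sum_{|k|>x}|\gamma_\nu(k)|\le2\rho^x\|\nu\|.\tag{S3}$$

### S1. Construction of the weights

**Proof of Proposition 1.** The function $\omega$ is superharmonic and vanishes on $\mathbb T$. The Riesz representation gives a nonzero, finite, conjugation-invariant measure $\tau$ on $K$ such that
$$\omega(z)=\int\log\Big|\frac{1-\bar\phi z}{z-\phi}\Big|\,d\tau(\phi),\qquad\kappa(\zeta)=\int\frac{1-|\phi|^2}{|\zeta-\phi|^2}\,d\tau(\phi).\tag{S4}$$
This proves $\kappa>0$, and proves (ii) for $K\subset[0,1)$. The disc case follows by rotation.

On the annulus $\rho<|z|<1$, the harmonic function $\log|z|/\log\rho-\omega$ is nonnegative, and it vanishes on $\mathbb T$. It is identically zero if $K$ contains the inner circle. Otherwise it is positive at a point of that circle outside $K$, and Hopf's lemma gives strict inequality in (i).

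For (iii), put $u=s(z)/s(y)$ and $a=s(y)/s(x)$. The integral $\int_0^u\{(1-v^2)(1-a^2v^2)\}^{-1/2}dv$ maps the first quadrant onto a rectangle of width $\mathsf K(a)$. The imaginary axis and the segment $[1,1/a]$ go to the vertical sides. The real part divided by $\mathsf K(a)$, extended by reflection in the real axis, is therefore $\omega$. Differentiating at $z=1$, where $|s'|=1/2$, gives the formula. $\square$

**Proof of Lemma 1.** We have $B(1)=1$ and
$$\frac{d}{dx}\arg B(e^{ix})=|B'(e^{ix})|=\sum_i\frac{1-|\phi_i|^2}{|e^{ix}-\phi_i|^2}.\tag{S5}$$
The mean of (S5) is $m$, so $M\ge m$.

In case (a), fix $\epsilon>0$. Choose conjugation-invariant lists whose counting measures, divided by $\ell$, converge weakly to $(1+\epsilon)\tau$. Truncating the logarithmic kernel in (S4) from above makes it continuous on $K\times K$. By Dini's theorem, the truncated potentials of $\tau$ increase uniformly to $1$ on $K$. Thus $-\log|B|\ge\ell$ on $K$ for large $n$. By (S4) and (S5), $|B'(\zeta)|/\ell\to(1+\epsilon)\kappa(\zeta)$ uniformly. Let $\epsilon\downarrow0$ by a diagonal argument.

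In case (b), use (5.1). Zolotarev's classical bound (see Beckermann and Townsend, 2017, Section 3) states that
$$\max_{a\le x\le1}\prod_{i=1}^m\Big|\frac{x-s_i}{x+s_i}\Big|\le2\exp\{-\pi m\mathsf K(a)/\mathsf K(a')\}.$$
The left side is $\max_K|B|$, and the right side is at most $e^{-\ell}$. On $[0,\mathsf K(a')]$, the function $1/\operatorname{dn}$ increases from $1$ to $1/a$ and has integral $\pi/(2a)$. Comparing a Riemann sum with the integral gives
$$M=B'(1)=\sum_is_i^{-1}=\frac{\pi m}{2a\mathsf K(a')}+O(1/a)=\kappa\ell+O(h).\qquad\square$$

**Lemma 2.** *Under Assumptions 2 and 3, $U$ is well defined for large $n$, and $U/B\to1$ uniformly on $\overline{\mathbb D}$.*

*Proof.* Put $\chi=z^d/B$ and $t=\epsilon_n/h$. For $z=e^{-t}\zeta$ with $\zeta\in\mathbb T$, and for $\phi\in K$, we have $|z-\phi|\ge(1-\epsilon_n)|\zeta-\phi|$. For large $n$, therefore,
$$\log\Big|\frac{1-\bar\phi z}{z-\phi}\Big|=\frac12\log\Big\{1+\frac{(1-|z|^2)(1-|\phi|^2)}{|z-\phi|^2}\Big\}\le t(1+3\epsilon_n)\frac{1-|\phi|^2}{|\zeta-\phi|^2}.$$
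Hence $|\chi|\le\exp(-\epsilon_n^2M/h)\le(\log n)^{-c/\epsilon_n}$ on the circle $|z|=e^{-t}$, which encloses $K$.

Let $\mathcal A$ be the disc algebra with the supremum norm, and let $P_-$ retain the strictly negative Fourier coefficients on $\mathbb T$. Define $Hf=\overline{P_-(\chi f)}$. For $f\in\mathcal A$ and $\zeta\in\mathbb T$,
$$P_-(\chi f)(\zeta)=\frac1{2\pi i}\oint_{|z|=e^{-t}}\frac{\chi(z)f(z)}{\zeta-z}\,dz.$$
Thus $H$ maps $\mathcal A$ antilinearly into $z\mathcal A$, with norm at most $C\log(2/t)(\log n)^{-c/\epsilon_n}=o(1)$. By contraction, the equation $f=H(1+Hf)$ has a solution $f\in z\mathcal A$ with $\|f\|_\infty=o(1)$.

Set $F=1-\chi f+\overline{Hf}$. Then $F\in\mathcal A$ and $\|F-1\|_\infty=o(1)$. On $\mathbb T$,
$$z^d\,\overline{BF}=\chi\bar F=\chi(1+Hf)-\bar f,$$
and $P_-$ annihilates the right side. So $BF$ is a polynomial of degree at most $d$. It equals $\Pi\tilde P$ for a polynomial $\tilde P$ with $\tilde P(0)=F(0)\ne0$.

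Let $v$ be a polynomial of degree at most $d-m$ with $v(0)=0$. In $L^2(\mathbb T)$,
$$\langle BF,\Pi v\rangle=\langle1+\overline{Hf},\Pi v/B\rangle-\langle z^df,\Pi v\rangle=0.$$
These are the normal equations defining $P$. Hence $P=\tilde P/F(0)$ and $U=BF/F(1)$. $\square$

**Proof of Proposition 2.** Assumption 4 gives $b\le d\le(1-c)n$ and $d=O(D)$. It also gives either $d-b=o(D)$ or $D=o(n)$. By (S2), $(1-|z|)|W_*(z)|\le4|U(z)|/(n-d+1)$ on $\mathbb D$, which proves the first claim.

Let $V=(U-z^b)/(1-z)=\sum_{i<d}v_iz^i$. By Parseval's identity,
$$\sum_iv_i^2\le CD\int_{|x|\le\pi D}\frac{|U(e^{ix/D})-e^{ibx/D}|^2}{x^2}\,dx.$$
Bernstein's inequality bounds the integrand by $C\min(1,x^{-2})$. By (S5), $|B'(e^{iy})|=B'(1)\{1+O(h|y|)\}$ for $h|y|\le1/2$. Since $h=o(D)$, Lemma 2 shows that the integrand tends to zero for each $x\ne0$. Hence $\sum_iv_i^2=o(D)$.

By (S2), $(U-z^b)Q_d=(n-d)V-V\sum_{j=1}^{n-d}z^j$. The $k$th coefficient of the last product is a sum of at most $n-k$ of the $v_i$. The Cauchy–Schwarz inequality gives
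$$\|(U-z^b)Q_d\|_n^2\le Cn\sum_iv_i^2=o(nD).$$
Next, $z^b(Q_b-Q_d)$ has $k$th coefficient $\min(d-b,n-k)$ for $k\ge b$. Its squared norm is at most
$$\sum_{i\le n}\frac{\min(d-b,i)^2}{i}\le2(d-b)^{3/2}n^{1/2}=o(nD).$$
Also, $\{n(b)/n(d)-1\}^2=O\{(d-b)^2/n^2\}=o(D/n)$. The second claim follows from
$$W_*-W_b=\frac{2\{(U-z^b)Q_d+z^b(Q_d-Q_b)\}}{n(d)}+\Big\{\frac{n(b)}{n(d)}-1\Big\}W_b.$$
Finally, $W_*-W_b$ is orthogonal to $W_0$, and $\|W_b-W_0\|_n^2=O(D/n^3)$ by (S1). Thus $\|W_*\|_n^2=1/n(b)+o(D/n^3)$, which gives the third claim. $\square$

### S2. Proofs of Theorems 1 and 2

Let $\Omega(\gamma)=\{\gamma(s-t)\}_{s,t\le n}$. Put $\Omega_j=\Omega(\gamma_j)$, $R_j=\Omega_j-I$ and $G=\Gamma^{\rm T}\Gamma$. Then $\|\Omega_j\|_{\rm op}\le2L$ and $\sum_{i,j}G_{ij}^2=\operatorname{tr}(\Sigma^2)$.

For an interval $E\subset\{1,\dots,n\}$, the entries of $R_j\mathbf 1_E$ are $\sum_k\gamma_j(k)\{\mathbf 1_E(t-k)-\mathbf 1_E(t)\}$. By (S3), they are bounded by $2L$ and have absolute sum at most $4Lh$. Thus
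$$\|R_j\mathbf 1_E\|^2\le8L^2h.\tag{S6}$$
The part of $T(W)$ that is linear in the noise satisfies
$$\operatorname{Var}\Big\{2\sum_t(A\mathbf 1)_t\,\mu^{\rm T}\Gamma Z_t\Big\}\le8Ln\|W\|_n^2\,\mu^{\rm T}\Sigma\mu.\tag{S7}$$

Let $\Psi_j=(\psi_{j,t-u})_{1\le t\le n,\,u\in\mathbb Z}$, so that $\Psi_j\Psi_j^{\rm T}=\Omega_j$. Call a Frobenius-bounded sequence of symmetric matrices $A$ *regular* if, uniformly in $j$,
$$\|R_jA\|_F\to0\quad\text{and}\quad\sum_u(\Psi_j^{\rm T}A\Psi_j)_{uu}^2\to0.$$
Regularity is preserved by bounded linear combinations of two sequences and by perturbations of Frobenius norm $o(1)$.

**Lemma 3.** *Suppose Assumptions 1 and 5 hold, and $A$ is regular with $\|A\|_F=1$. After centering and division by $\{2\operatorname{tr}(\Sigma^2)\}^{1/2}$, the form $\sum_{s,t}A_{st}Z_s^{\rm T}GZ_t$ converges to $N(0,1)$, and its variance tends to one.*

*Proof.* This is a quadratic form in the $\varepsilon_{u,j}$, whose matrix $\mathsf M$ has blocks $G_{ij}\Psi_i^{\rm T}A\Psi_j$. We have
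$$\|\mathsf M\|_F^2=\sum_{i,j}G_{ij}^2\operatorname{tr}(A\Omega_iA\Omega_j)\sim\operatorname{tr}(\Sigma^2),\qquad\|\mathsf M\|_{\rm op}\le2L\|\Sigma\|_{\rm op}=o(\|\mathsf M\|_F).$$
By regularity, the diagonal contributes a variance of $o\{\operatorname{tr}(\Sigma^2)\}$. By de Jong (1987, Theorem 5.2), a zero-diagonal quadratic form in independent standardized variables with bounded fourth moments is asymptotically normal if its operator norm is negligible relative to its Frobenius norm. Apply this after truncating the infinite sum in $L^2$. $\square$

Suppose $A$ is supported on $E\times E$ with $|E|\le2g$, and each column combines at most two interval indicators with coefficients $O(1/g)$. Then $\|R_jA\|_F^2=O(h/g)$ by (S6). Moreover, $|(\Psi_j^{\rm T}A\Psi_j)_{uu}|\le Cx_u^2/g$, where $x_u=\sum_{t\in E}|\psi_{j,t-u}|$ satisfies $x_u\le C$ and $\sum_ux_u\le Cg$. Such matrices are therefore regular when $h=o(g)$.

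**Proof of Theorem 1.** Apply this observation with $g=n$ to the matrix of $W_b/\|W_b\|_n$. By Proposition 2, the matrix of $W_*/\|W_*\|_n$ is then regular too, and Lemma 3 applies. The linear term is negligible by (S7). Since $\operatorname{tr}(\Sigma)\le\{p\operatorname{tr}(\Sigma^2)\}^{1/2}$, the standardized bias in (3.1) is $O(\sqrt p\,e^{-\ell})=O(h/n)=o(1)$. $\square$

**Proof of Theorem 2.** The matrix of $\|Y_i\|^2$ is $u_iu_i^{\rm T}$ for orthonormal vectors $u_i$, and it is regular uniformly in $i$. Put $\xi_i=(\|Y_i\|^2-{\rm E}\|Y_1\|^2)/\{2\operatorname{tr}(\Sigma^2)\}^{1/2}$. By Lemma 3 and the Cramér–Wold device, $(\xi_i,\xi_j)$ converges to $N(0,I_2)$ along every sequence of pairs $i\ne j$, and ${\rm E}\xi_i^2\to1$.

For bounded continuous $f$, the average $q^{-1}\sum_if(\xi_i)$ therefore converges in $L^2$ to the standard normal mean of $f$. Convergence of the second moments makes the $\xi_i^2$ asymptotically uniformly integrable. Truncation then gives $q^{-1}\sum_i\xi_i\to0$ and $q^{-1}\sum_i\xi_i^2\to1$ in probability. $\square$

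### S3. Proof of Theorem 3: attainability

From now on, Assumptions 2 and 3 hold and $p\ge(n/h)^2$. Consequently,
$$h/n=o(D/n)\quad\text{and}\quad\sqrt{\log p/p}=o(D/n).\tag{S8}$$
Put $\sigma=\sqrt{2p}\,\|W\|_n$. Under a law in $\mathcal P$, diagonalization gives
$$T(W)-{\rm E}T(W)=\sum_i\{\lambda_i(\xi_i^2-1)+c_i\xi_i\},$$
where the $\xi_i$ are now independent standard normal variables. Here $\max_i|\lambda_i|\le2L\|W\|_n$, $\sum_i\lambda_i^2=\sum_{i,j}G_{ij}^2\operatorname{tr}(A\Omega_iA\Omega_j)$, and $\sum_ic_i^2$ is bounded by (S7).

If $\|\mu\|^2=O(\sqrt p/n)$, then $\sum_ic_i^2=O(p^{-1/2})\sigma^2$. If also $\operatorname{Var}T(W)\ge c\sigma^2$, the Berry–Esseen theorem gives a normal approximation with uniform error $O(p^{-1/2})$.

**Lemma 4.** *Suppose $W(1)=1$ and $\|W-W_b\|_n^2=o(D/n^3)$, where $1\le b\le(1-c)n$ and $b=O(D)$. Then, uniformly over $\mathcal P$ and $i,j$,*
$$\operatorname{tr}(A\Omega_iA\Omega_j)=\|W\|_n^2\{1+o(D/n)\}.$$
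*If also $\|W\|_K=O(e^{-\ell}/n)$, then $T(W)$ with a nonrandom critical value achieves an effective sample size of at least $\|W\|_n^{-1}-o(D)$.*

*Proof.* Applying (S6) to the columns of the matrices of $W_b$ and $W_0$ shows that $\|R_jA\|_F^2$ and $\|R_jA_0\|_F^2$ are $o(D/n^3)$. Also $\|A-A_0\|_F^2=O(D/n^3)$, and $\operatorname{tr}(A_0R_jA_0)=\mathbf 1^{\rm T}R_j\mathbf 1/n^3=O(h/n^3)$. Hence
$$\operatorname{tr}(AR_jA)=\operatorname{tr}(A_0R_jA_0)+\operatorname{tr}\{A_0R_j(A-A_0)\}+\operatorname{tr}\{(A-A_0)R_jA\}=o(D/n^3).$$
Since $|\operatorname{tr}(AR_iAR_j)|\le\|R_iA\|_F\|R_jA\|_F$, the first claim follows.

Fix $\epsilon>0$, put $\eta=\epsilon D/n$, and reject when $T=T(W)>z_\alpha\sigma(1+\eta)$. Here $\sigma\asymp\sqrt p/n$, and the bias is $O(\sigma h/n)=o(\eta\sigma)$ by (3.1).

Let $C_0$ be a large constant. For $\|\mu\|^2\le C_0\sigma$, we have $\operatorname{Var}T\le\sigma^2\{1+o(\eta)\}$. For large $n$, this implies
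$${\rm P}\{T-{\rm E}T>z_\alpha\sigma(1+\eta/2)\}\le\alpha,\qquad{\rm P}\{T-{\rm E}T\le-z_\beta\sigma(1+\eta/2)\}\le\beta.$$
To see this, use Chebyshev's inequality if $\operatorname{Var}T/\sigma^2$ is below a small constant. Otherwise use the normal approximation, whose error is $o(\eta)$.

For $\|\mu\|^2>C_0\sigma$, we have $\operatorname{Var}T\le2\sigma^2+Cp^{-1/2}\sigma\|\mu\|^2$, and Chebyshev's inequality gives power at least $1-\beta$. The test thus attains $(z_\alpha+z_\beta)\sigma(1+\eta)$. Let $\epsilon\downarrow0$ slowly. $\square$

Proposition 2 and Lemma 4 give $N_{\rm opt}\ge n-D-o(D)$ under Assumption 4. Along subsequences with $D/n\to1$, this inequality is trivial. Passing to subsequences on which $D/n$ converges proves attainability in Theorem 3.

### S4. Proof of Theorem 3: the lower bound

We first show that any weights with small bias must lose $D$ observations.

**Lemma 5.** *If $\deg W<n$, $W(1)=1$ and $\|W\|_K=O(\ell^2e^{-\ell}/n)$, then $\|W\|_n^{-1}\le n-D+o(D)$.*

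*Proof.* Suppose that $\|W\|_n^{-1}\ge n-(1-\epsilon)D$ along a subsequence, for some $\epsilon\in(0,1)$. By (S1), the squared coefficients of $W-W_0$ sum to $O(D/n^2)$. The coefficients of $W_0$ lie in $[0,2/n]$.

Put $F=nW/D$ and $f_n(x)=nw_{\lfloor Dx\rfloor}$ for $x\ge0$, with $w_k=0$ for $k\ge n$. The coefficient bounds show that $|F|\le C$ on $|z|\le e^{-1/D}$, and that $e^{-x}f_n(x)$ is bounded in $L^2(0,\infty)$.

Let $\ell'=\min(\ell-\sqrt\ell,\,n/\kappa)\sim D/\kappa$. For large $n$, $|F|\le e^{-\ell'}$ on $K$. On $|z|=e^{-1/D}$, we have $\omega\le\log|z|/\log\rho\le h/D$, so $\ell'\omega\le C$ there. The maximum principle for $\log|F|+\ell'\omega$ gives
$$|F(z)|\le Ce^{-\ell'\omega(z)},\qquad|z|\le e^{-1/D}.$$
By odd reflection, $s\mapsto\omega(e^{-s})$ extends to a harmonic function bounded by one on $|\operatorname{Re}s|<1/h$. Thus $\omega(e^{-s})=\kappa\operatorname{Re}s+O(h^2|s|^2)$ for $|s|\le1/(2h)$. It follows that $\ell'\omega(e^{-s/D})\to\operatorname{Re}s$.

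Pass to a subsequence on which $e^{-x}f_n$ converges weakly to $e^{-x}f$. Since
$$\int_0^\infty f_n(x)e^{-sx}dx=F(e^{-s/D})\,\frac{1-e^{-s/D}}{s/D},$$
the Laplace transform of $f$ satisfies $|\hat f(s)|\le Ce^{-\operatorname{Re}s}$ for $\operatorname{Re}s>1$. Hence $e^s\hat f(s)/s$ belongs to the Hardy space $H^2$ of that half-plane. By the Paley–Wiener theorem, $\int_0^xf=0$ for $x\le1$.

With $b=\lfloor D\rfloor$, this gives $\sum_{k<b}w_k=o(D/n)$. By the Cauchy–Schwarz inequality,
$$1+o(D/n)=\sum_{k\ge b}w_k\le\|W\|_n\sqrt{n(b)}.$$
So $\|W\|_n^{-1}\le n-D+o(D)$ along the subsequence, a contradiction. $\square$

We now pass from quadratic statistics to all tests. Fix $\epsilon\in(0,1)$, and put
$$N=n-(1-\epsilon)D,\qquad\theta=\frac{(z_\alpha+z_\beta)\sqrt{2p}}N,\qquad\delta=\frac{\theta}{p-2\sqrt{p\log p}}\asymp\frac1{n\sqrt p}.$$
It suffices to show that no test attains $\theta$ for large $n$.

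*Step 1: an autocovariance that imitates a mean.* The set $\{\Omega(\gamma_\nu):\|\nu\|\le1/\ell\}$ is compact and convex. Let $S$ be its nearest point to $\delta J$ in Frobenius norm, and put $\Delta=\delta J-S$. Then $S$ maximizes $\langle\Delta,\cdot\rangle$ over this set, so $\langle\Delta,S\rangle\ge0$. We claim that
$$\|\Delta\|_F\le\delta\{n-D+o(D)\}.\tag{S9}$$
Assume $\Delta\ne0$. Then $\langle\Delta,J\rangle>0$, and $A=\Delta/\langle\Delta,J\rangle$ corresponds to a polynomial with $W(1)=1$. The maximizing property gives
$$\|\Delta\|_F\|W\|_n=\langle A,\delta J-S\rangle=\delta-\|W\|_K/\ell.$$
If $\|W\|_K/\ell\ge\delta D/n$, then (S9) follows from $\|W\|_n\ge1/n$. Otherwise $\|W\|_K=O(\ell^2e^{-\ell}/n)$, and it follows from Lemma 5.

Now multiply $S=\Omega(\gamma_\nu)$ and $\nu$ by a number in $[0,1]$, chosen so that $\|\Delta\|_F=\delta(N-\epsilon D/2)$. The inequality $\langle\Delta,S\rangle\ge0$ is preserved. Hence
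$$\|S\|_F^2\le\delta^2n^2-\|\Delta\|_F^2\le2\delta^2nD=O(1/p).\tag{S10}$$
Let $v=\sum_k\gamma_\nu(k)$. The lags $|k|\le n/2$ contribute at most $C\|S\|_F$ in absolute value, and the others at most $2\rho^{n/2}$. By (S8), $v=o(D/n)$.

*Step 2: two admissible noise laws.* Write $\nu=\nu^{(0)}-\nu^{(1)}$. For the full class $\mathcal P$, take $\nu^{(1)}=0$. For the AR(1) subclass, $K$ is real, so Carathéodory's theorem lets us choose $\nu$ real and finitely supported in Step 1. In that case, use its Jordan decomposition.

Let $v_1=\sum_k\gamma_{\nu^{(1)}}(k)$, and define
$$\gamma^{(i)}(k)=(1-v_1-|v|)\mathbf 1\{k=0\}+\gamma_{\nu^{(i)}}(k),\qquad i=0,1.$$
By (S3), these sequences are positive definite for large $n$. Their sums are $1+v-|v|$ and $1-|v|$, which are at most one and tend to one. Their representing measures have total variation $1+o(1)<L$. Thus $p$ independent Gaussian coordinates with either autocovariance give a law in $\mathcal P$. With the Jordan decomposition, each coordinate is a finite sum of independent AR(1) series, as required.

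Let $\Omega^{(i)}=\Omega(\gamma^{(i)})$. Then $\Omega^{(0)}=\Omega^{(1)}+S$ and $\Omega^{(1)}=(1-|v|)I-R$, where $R=v_1I-\Omega(\gamma_{\nu^{(1)}})$. The sequence $\gamma_{\nu^{(1)}}$ is nonnegative and positive semidefinite. Therefore $0\preceq R\preceq(2/\ell)I$, and $\mathbf 1^{\rm T}R\mathbf 1\le2h/\ell$ by (S3). Using (S10), we obtain
$$\operatorname{tr}(\Delta R\Delta)\le2\delta^2n\mathbf 1^{\rm T}R\mathbf 1+2\|R\|_{\rm op}\|S\|_F^2=o(\delta^2nD)$$
and $(\Omega^{(0)})^{-1}\preceq\{1+o(D/n)\}(I+2R)$. It follows that $\Lambda=(\Omega^{(0)})^{-1/2}\Delta(\Omega^{(0)})^{-1/2}$ satisfies
$$\|\Lambda\|_F^2\le\{1+o(D/n)\}\{\|\Delta\|_F^2+8\operatorname{tr}(\Delta R\Delta)\}=\{1+o(D/n)\}\|\Delta\|_F^2.\tag{S11}$$

*Step 3: the likelihood ratio.* Under the null, take $\mu=0$ and autocovariance $\gamma^{(0)}$. Under the alternative, take $\mu\sim N(0,\delta I_p)$ and autocovariance $\gamma^{(1)}$. The $p$ coordinate series are then independent centered Gaussian vectors, with covariance $\Omega^{(0)}$ under the null and $\Omega^{(1)}+\delta J=\Omega^{(0)}+\Delta$ under the alternative.

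Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Lambda$, which are all $O(p^{-1/2})$. After whitening and rotation, the observations $y_{ij}$ are independent, with variance $1$ under the null and $1+\lambda_i$ under the alternative. The Neyman–Pearson test rejects for large values of $\sum_{i,j}\lambda_i(1+\lambda_i)^{-1}y_{ij}^2$.

Up to factors $1+O(p^{-1/2})$, the two means of this statistic differ by $p\|\Lambda\|_F^2$, and both standard deviations equal $\sqrt{2p}\,\|\Lambda\|_F$. By the Berry–Esseen theorem, every level-$\alpha$ test has power at most
$$\Phi\big(-z_\alpha+\sqrt{p/2}\,\|\Lambda\|_F\big)+O(p^{-1/2}).$$
By (S8) and (S11),
$$\sqrt{p/2}\,\|\Lambda\|_F\le(z_\alpha+z_\beta)\Big(1-\frac{\epsilon D}{2N}\Big)\{1+o(D/n)\}.$$
The power is therefore at most $1-\beta-cD/n$.

On the other hand, ${\rm P}(\chi_p^2\le p-2\sqrt{px})\le e^{-x}$ (Laurent and Massart, 2000). Hence $\|\mu\|^2\ge\theta$ with prior probability at least $1-1/p$. A test attaining $\theta$ would have power at least $1-\beta-1/p$, which is impossible by (S8). $\square$

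### S5. Proof of Theorem 4

Put $D_0=\min\{n,\ell/\log(1/\rho)\}$, so that $D_0\asymp D$. If $\limsup D_0/n<1$, take $b=\lceil D_0\rceil$. By (S2), $\|W_b\|_K=O(e^{-\ell}/n)$, and Lemma 4 gives $N_{\rm band}\ge n-D_0-o(D)$. This inequality is trivial along subsequences with $D_0/n\to1$.

Conversely, suppose that along a subsequence a test $\mathbf 1\{T(W_b)>t\}$ attains $\theta=(z_\alpha+z_\beta)\sqrt{2p}/N$, where $N=n-(1-\epsilon)D_0$ and $\epsilon\in(0,1)$. Let $\sigma=\{2p/n(b)\}^{1/2}$. The normal approximation for independent $N(\mu,I_p)$ data gives
$$t\ge z_\alpha\sigma\{1-o(D/n)\},\qquad\theta-t\ge z_\beta\sigma\{1-o(D/n)\}.\tag{S12}$$
Thus $\sqrt{n(b)}\ge N-o(D)$, and so $b\le(1-\epsilon/2)D_0$ for large $n$.

Choose $z_0\in K$ with $|z_0|=\rho$. Assumption 2 gives $|1-z_0|\le C(1-\rho)$. By (S2) and the concavity of $j\mapsto1-\rho^j$,
$$|(1-z_0)Q_b(z_0)|\ge\sum_{j=1}^{n-b}(1-\rho^j)\ge\frac{(1-\rho^n)\,n(b)}{2n}.$$
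Hence $(1-\rho)|W_b(z_0)|\ge c\rho^b/n$.

Let $\nu$ be a point mass at $z_0$ of small fixed modulus, with its phase chosen so that $\int W_b\,d\nu>0$. Take $\Gamma=I_p$ and
$$\gamma_j(k)=\Big\{1-\sum_u\gamma_\nu(u)\Big\}\mathbf 1\{k=0\}+\gamma_\nu(k).$$
This is admissible by (S3), because $L>1$. For the AR(1) subclass, instead take every coefficient equal to $\rho$. In either case, the null mean of $T(W_b)$ is at least $cp\rho^b/n$. By Lemma 4, its variance is $\sigma^2\{1+o(D/n)\}$. Control of the level requires
$$t\ge cp\rho^b/n+z_\alpha\sigma\{1-o(D/n)\}.$$
Add the second inequality of (S12), and use $\sigma\ge\sqrt{2p}/n$. This yields $\sqrt p\,\rho^b=O(D/n)=O(h\ell/n)$. However, $b\le(1-\epsilon/2)D_0$ implies $\sqrt p\,\rho^b\ge(h/n)e^{\epsilon\ell/2}$. Since $\ell\to\infty$, this is a contradiction.

All attainability results carry over to the AR(1) subclass, and both lower bounds were proved within it. This proves the last statement of the theorem. $\square$
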